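\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Sample Complexity of RankCentrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RankCentrality scores a collection of items by the stationary distribution of a Markov chain built from pairwise comparisons. Varma, Jain and Gilbert bounded its sample complexity when the pairs are drawn independently from an arbitrary distribution, with and without regularization. We give a short proof of both bounds. One exact identity for the empirical chain replaces the comparison of spectral gaps, the eigenvector perturbation bound and the matrix Bernstein inequality. The only concentration inequality we quote is the scalar one of Bernstein. The proof keeps the original constants, lowers the dependence on the dynamic range from cubic to quadratic, and yields ergodicity as a conclusion.
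\end{abstract}

\section{Introduction}

This paper concerns the number of pairwise comparisons needed to score $n$ items by a spectral method. Think of a league in which games are arranged at random and most pairs of players never meet. RankCentrality runs a random walk that moves from the loser of a game to its winner, and rates each player by the long-run fraction of time that the walk spends there. We want to know how many games make these ratings accurate.

We work in the Bradley--Terry--Luce (BTL) model. Item $i$ has an unknown score $w_i>0$, and $j$ wins a comparison against $i$ with probability
\begin{equation}\label{eq:btl}
  P_{ij}=\frac{w_j}{w_i+w_j}.
\end{equation}
\citet{vjg} proved a sample complexity bound for this problem when the pairs are drawn independently from a distribution $\mu$. For uniform $\mu$ it says that $O(b^3\varepsilon^{-2}n\log(n/\delta))$ comparisons give relative error $\varepsilon$ with probability $1-\delta$, where $b=\max_{i,j}w_i/w_j$ is the dynamic range.

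Our proof looks at the ratios $f_i=\hat w_i/w_i$ of estimated to true scores. If $\hat Q$ is the empirical transition matrix, expanding a square gives
\begin{equation}\label{eq:intro}
  \sum_{i,j}w_i\hat Q_{ij}(f_i-f_j)^2=\sum_j(\hat Q^\top w-w)_j\,f_j^2 .
\end{equation}
When the graph of compared pairs is well connected, the left side controls the distance of $f$ from a constant vector, whoever won the comparisons. Each coefficient on the right is an average of independent real random variables with mean zero. These two observations force $f$ to be nearly constant.

We use this argument in two ways.
\begin{enumerate}
  \item In Section~\ref{sec:spectral} we obtain Theorem~1 of \citet{vjg} for every $\mu$, with the same constant $64$. Our version has $b^2$ in place of $b^3$ and does not assume ergodicity.
  \item In Section~\ref{sec:reg} we obtain their bound for $\lambda$-regularized RankCentrality. This requires no further probabilistic estimate.
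\end{enumerate}

\section{Related Works}

RankCentrality is due to \citet{nos}, and the independent sampling scheme to \citet{ra}. The usual $\ell_2$ analysis treats $\hat Q$ as a perturbation of its expectation $Q$. In \citet{vjg} it rests on three quoted results: a comparison inequality for spectral gaps, a perturbation lemma for Markov chains (both taken from \citealp{nos}), and the matrix Bernstein inequality of \citet{tropp12}, whose proof uses Lieb's concavity theorem. The last requires two matrix variance computations, since $\hat Q-Q$ is not symmetric.

\citet[Theorem~8]{cfmw} gave an elementary perturbation bound in which the error is proportional to the size of $\hat Q^\top w-w$, the vector that also appears in \eqref{eq:intro}; see \citet{ccfm} for an exposition. On Erd\H{o}s--R\'enyi comparison graphs it gives an $\ell_2$ error bound with no logarithmic factor. This route still needs the spectral gap of $Q$ and an operator norm bound on $\hat Q-Q$. Our argument uses neither quantity.

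The work closest to ours in method is that of \citet{ym}, on entrywise error for general comparison graphs. They establish irreducibility and a stationary-flow identity, bound the energies of truncations over level sets, and iterate a contraction estimate for those sets. If the comparison graph has algebraic connectivity $\Lambda\gtrsim b^2\log n$, they obtain entrywise error $O(b\log^{3/2}n/\sqrt\Lambda)$. Thus the use of empirical flows together with algebraic connectivity, and the quadratic dependence on $b$, already appear in their work. Under uniform sampling their bound asks for order $b^2\varepsilon^{-2}n\log^3n$ comparisons, so it does not contain the theorem considered here. We show that in $\ell_2$ a single use of \eqref{eq:intro} is enough, with no truncation or iteration.

Our probabilistic ingredients are standard. The lower bound on the algebraic connectivity of a random graph (Lemma~\ref{lem:conn}) is an instance of the matrix Chernoff bound; compare \citet[Section~5.3]{tropp15}. We prove it by the trace exponential method of \citet{aw}, which \citet{oliveira} also adapted to sums of rank-one matrices. Only the rank-one case of the inequality of \citet{golden} and \citet{thompson} is needed, and we include its short proof.

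\section{Spectral Methods under Independent Sampling}
\label{sec:spectral}

Let $n\ge2$ and normalize the scores so that $\sum_iw_i=1$. Write $\wmin$ and $\wmax$ for the smallest and largest scores, so that $b=\wmax/\wmin$. We observe $m$ independent comparisons. In the $k$-th, a pair $\{i_k,j_k\}$ of distinct items is drawn, equal to $\{i,j\}$ with probability $\mu_{ij}=\mu_{ji}$, and its winner is drawn according to \eqref{eq:btl}. The smallest and largest of the $\mu_{ij}$ are denoted by $\mumin>0$ and $\mumax$.

\medskip
\noindent\textbf{Problem.} Estimate $w$ from these comparisons with small relative error in the Euclidean norm $\|\cdot\|$.
\medskip

Let $C_{ij}$ count the comparisons in which $j$ beat $i$. The empirical transition matrix is the row-stochastic matrix
\begin{equation}\label{eq:Qhat}
  \hat Q_{ij}=\frac{C_{ij}}m\quad(i\ne j),\qquad
  \hat Q_{ii}=1-\sum_{j\ne i}\frac{C_{ij}}m .
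\end{equation}
RankCentrality returns a stationary distribution $\hat w$ of $\hat Q$. It is unique when $\hat Q$ is ergodic, that is, irreducible and aperiodic.

\subsection{Sample Complexity of RankCentrality}

\begin{thm}\label{thm:main}
Let $\delta,\varepsilon\in(0,1)$ and suppose that
\begin{equation}\label{eq:m}
  m\ \ge\ 64\,b^2n^{-1}\mumin^{-2}\varepsilon^{-2}\mumax\log\frac{2n}\delta .
\end{equation}
Then, with probability at least $1-\delta$, the chain $\hat Q$ is ergodic and
\[
  \frac{\|\hat w-w\|}{\|w\|}\le\varepsilon .
\]
\end{thm}

\begin{proof}[Outline of the proof]
The full argument is in Appendix~\ref{app:rc}. Proposition~\ref{prop:det} applies the Cauchy--Schwarz inequality to \eqref{eq:intro} and bounds the error in terms of two numbers. One measures the coefficients on the right of \eqref{eq:intro}, and Lemma~\ref{lem:bal} bounds it from above. The other measures the connectivity of the comparison graph, and Lemma~\ref{lem:conn} bounds it from below.
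\end{proof}

Theorem~1 of \citet{vjg} assumes ergodicity and has the larger quantity $b^3(\mumax+n\mumax^2)$ where \eqref{eq:m} has $b^2\mumax$. It therefore follows from Theorem~\ref{thm:main}, whether or not its probability is read as conditional on ergodicity. For uniform $\mu$, condition \eqref{eq:m} becomes $m\ge32b^2\varepsilon^{-2}(n-1)\log(2n/\delta)$.

\section{Regularized RankCentrality}
\label{sec:reg}

With few comparisons, $\hat Q$ may be reducible. For $\lambda\in(0,1)$, the $\lambda$-regularized algorithm of \citet{vjg} returns the stationary distribution $\hat w_\lambda$ of the positive matrix
\[
  \hat QD_\lambda=(1-\lambda)\hat Q+\frac\lambda n\one\one^\top,
  \qquad\text{where } D_\lambda=(1-\lambda)I+\frac\lambda n\one\one^\top .
\]
Identity \eqref{eq:intro} holds for any transition matrix and its stationary distribution, so our argument covers this estimator too.

\begin{thm}\label{thm:reg}
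Let $\delta,\lambda\in(0,1)$ and suppose that
\[
  \theta_\lambda:=\frac{4b^{3/2}\lambda}{(1-\lambda)n\mumin}
  +\sqrt{\frac{64b^2\mumax}{n\mumin^2m}\log\frac{2n}\delta}\ \le\ 1 .
\]
Then $\|\hat w_\lambda-w\|/\|w\|\le\theta_\lambda$ with probability at least $1-\delta$.
\end{thm}

In the parametrization of \citet{vjg}, this gives the following.

\begin{cor}\label{cor:reg}
Put $\gamma=\frac{n\mumin}{2(1+\sqrt2)b^{3/2}}$. Let $\delta\in(0,1)$ and $\lambda\in(0,\gamma/2)$, and suppose that
\[
  \beta:=\frac{2\lambda}\gamma+
  \sqrt{\frac{68(1-\lambda)b^3(\mumax+n\mumax^2)}{n\mumin^2m}\log\frac{2n}\delta}\ \le\ 1 .
\]
Then $\|\hat w_\lambda-w\|/\|w\|<\beta$ with probability at least $1-\delta$.
\end{cor}

Both statements are proved in Appendix~\ref{app:reg}. With the other parameters fixed, the choice $\lambda=c/\sqrt m$ gives error $O(m^{-1/2})$.

\medskip
\noindent\textbf{Remark:} Corollary~\ref{cor:reg} contains Theorem~2 of \citet{vjg} in the form given in their appendix (Corollary~14), where the hypothesis amounts to $\beta<\varepsilon<1$. The statement in their main text leaves out this restriction on $\beta$, and displays a rate of order $1/m$ for $\lambda=c/\sqrt m$. Two examples in Appendix~\ref{app:reg} show that the restriction cannot be dropped and that the correct rate is $m^{-1/2}$.

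\section{Conclusion}

The sample complexity of RankCentrality follows from two facts about the data: the true scores nearly balance the flow at each item, and the comparison graph is well connected. One identity turns these facts into an error bound, with or without regularization. Since Proposition~\ref{prop:det} applies to every transition matrix, it may also help in analyzing the diffusion-based regularizers of \citet{vjg}, which we have not treated.

\newpage
\appendix
\section*{Appendices}

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$L$ & $\log(2n/\delta)$; note that $e^L\ge4$\\
$\|u\|_w$ & the weighted norm $(\sum_iw_iu_i^2)^{1/2}$\\
$H$ & the hyperplane $\{u\in\R^n:\sum_iu_i=0\}$\\
$M$ & an arbitrary row-stochastic $n\times n$ matrix\\
$\En_M(u)$ & the energy $\sum_{i,j}w_iM_{ij}(u_i-u_j)^2$, unchanged by adding a constant to $u$\\
$r(M)$ & the imbalance $M^\top w-w$, whose entries sum to zero\\
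\hline
\end{tabular}
\caption{Notation for the proofs.}
\end{table}

\section{Convergence of RankCentrality}
\label{app:rc}

The first step is deterministic.

\begin{prop}[Error from energy and imbalance]\label{prop:det}
Let $M$ be row-stochastic and $r=r(M)$. Suppose that $K,\tau>0$ satisfy
\begin{equation}\label{eq:hyp}
  \En_M(u)\ge K\|u\|^2\quad\text{for all }u\in H,
  \qquad
  |r_i|\le\tau\sqrt{w_i}\quad\text{for all }i,
\end{equation}
and that $\theta:=3\sqrt n\,\wmax\,\tau/K\le1$. Then $M$ is irreducible, and its stationary distribution $\pi$ satisfies $\|\pi-w\|\le\theta\|w\|$.
\end{prop}

\begin{proof}
Let $\pi$ be any stationary distribution and put $f_i=\pi_i/w_i$. Stationarity reads $\sum_iw_if_iM_{ij}=w_jf_j$, so expanding the square gives
\begin{equation}\label{eq:id}
  \En_M(f)=\sum_iw_if_i^2-2\sum_jw_jf_j^2+\sum_j(w_j+r_j)f_j^2=\sum_jr_jf_j^2 .
\end{equation}
Write $f=c\one+u$ with $u\in H$. By \eqref{eq:hyp}, \eqref{eq:id}, $\sum_jr_j=0$ and Cauchy--Schwarz,
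\[
  K\|u\|^2\le\sum_jr_j(f_j^2-c^2)=\sum_jr_ju_j(f_j+c)\le\tau\,\|u\|\,\|f+c\one\|_w .
\]
Since $\sum_jw_jf_j=1$, we have $c=1-\sum_jw_ju_j\le1+\|u\|_w$ and
\[
  \|f+c\one\|_w^2=\|f-c\one\|_w^2+4c\le(2+\|u\|_w)^2 .
\]
Hence $K\|u\|\le\tau(2+\|u\|_w)$. Put $x=\sqrt n\,\wmax\|u\|$. As $n\wmax\ge1$, we have $\|u\|_w\le\sqrt{\wmax}\,\|u\|\le x$. Therefore
\[
  x\le\frac\theta3(2+x)\le\frac{2\theta}3+\frac x3,
\]
that is, $x\le\theta$. The constant vector closest to $f$ in $\|\cdot\|_w$ is $\one$, because $\sum_jw_jf_j=1$. Using also $\|w\|^2\ge1/n$, we get
\[
  \|\pi-w\|^2\le\wmax\|f-\one\|_w^2\le\wmax\|u\|_w^2\le\wmax^2\|u\|^2=\frac{x^2}n\le\theta^2\|w\|^2 .
\]

For irreducibility, suppose that no transition leaves some nonempty proper subset $U$ of the items. Let $\one_U$ be its indicator vector and $q=\min(|U|,n-|U|)\ge1$. Then
\[
  \En_M(\one_U)=\sum_{i\notin U,\ j\in U}w_iM_{ij}=\sum_{j\in U}r_j=-\sum_{j\notin U}r_j .
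\]
By \eqref{eq:hyp}, this number is at least $Kq(n-q)/n\ge Kq/2$ and at most $q\tau\sqrt{\wmax}\le q\tau\sqrt n\,\wmax\le Kq/3$, a contradiction.
\end{proof}

It remains to check \eqref{eq:hyp} for $\hat Q$. We do so under the condition
\begin{equation}\label{eq:m0}
  m\ge\frac{64b^2L}{n\mumin}.
\end{equation}
For the imbalance we use Bernstein's inequality: if $X_1,\dots,X_m$ are independent real random variables with $\E X_k=0$, $\E X_k^2\le V$ and $|X_k|\le R$, then for $t>0$
\[
  \PP\Big(\Big|\frac1m\sum_kX_k\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2V+2Rt/3}\Big).
\]

\begin{lem}[Imbalance]\label{lem:bal}
Assume \eqref{eq:m0} and put $\tau_0=2\sqrt{\mumax L/m}$. With probability at least $1-\delta/2$, we have $|r(\hat Q)_i|\le\tau_0\sqrt{w_i}$ for all $i$.
\end{lem}

\begin{proof}
Fix $i$. Let $X_k=w_j$ if $i$ beats an item $j$ in comparison $k$, let $X_k=-w_i$ if $i$ loses that comparison, and let $X_k=0$ otherwise. By \eqref{eq:Qhat}, $r(\hat Q)_i=\frac1m\sum_kX_k$. We have $|X_k|\le R:=\wmax$ and
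\[
  \E X_k=\sum_{j\ne i}\mu_{ij}\frac{w_jw_i-w_iw_j}{w_i+w_j}=0,\qquad
  \E X_k^2=\sum_{j\ne i}\mu_{ij}\frac{w_j^2w_i+w_i^2w_j}{w_i+w_j}\le\mumax w_i=:V .
\]
Take $t=\tau_0\sqrt{w_i}=2\sqrt{VL/m}$. By \eqref{eq:m0},
\[
  \Big(\frac{Rt}V\Big)^2=\frac{4\wmax^2L}{m\mumax w_i}\le\frac{n\wmin}{16}\le1 .
\]
The exponent in Bernstein's inequality is thus at most $-4VL/(8V/3)=-3L/2$. Summing over $i$, the failure probability is at most $2ne^{-3L/2}=\delta e^{-L/2}\le\delta/2$.
\end{proof}

For the energy we add the comparisons one at a time, using the rank-one case of the Golden--Thompson inequality.

\begin{lem}\label{lem:trace}
If $A$ is a real symmetric matrix, $a$ is a unit vector and $s\ge0$, then
\[
  \tr e^{A-saa^\top}\le\tr e^A-(1-e^{-s})\,a^\top e^Aa .
\]
\end{lem}

\begin{proof}
Put $B=A-saa^\top$ and $h(s)=a^\top e^Ba$. Differentiating the matrix exponential gives
\[
  \frac d{ds}e^B=-\int_0^1e^{tB}aa^\top e^{(1-t)B}\,dt,
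\]
so that $\frac d{ds}\tr e^B=-h(s)$ and $h'(s)=-\int_0^1(a^\top e^{tB}a)(a^\top e^{(1-t)B}a)\,dt$. Jensen's inequality in an eigenbasis of $B$ gives $0<a^\top e^{tB}a\le h(s)^t$ for $t\in[0,1]$. Hence $h'\ge-h$, and so $h(s)\ge e^{-s}h(0)$. Integrating $\frac d{ds}\tr e^B\le-e^{-s}h(0)$ proves the claim.
\end{proof}

\begin{lem}[Connectivity]\label{lem:conn}
Assume \eqref{eq:m0} and put $K_0=\frac34n\mumin\wmin$. With probability at least $1-\delta/2$, we have $\En_{\hat Q}(u)\ge K_0\|u\|^2$ for all $u\in H$.
\end{lem}

\begin{proof}
Consider the unit vectors $a_k=(e_{i_k}-e_{j_k})/\sqrt2\in H$, where $e_i$ is the $i$-th coordinate vector, and let $A_k=\sum_{l\le k}a_la_l^\top$. We regard all matrices as operators on $H$, so traces are taken in dimension $n-1$. On $H$ we have $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=nI$, and hence $\E a_ka_k^\top\succeq pI$ with $p=n\mumin/2$.

Apply Lemma~\ref{lem:trace} with $s=1/4$, for which $1-e^{-s}\ge s-s^2/2=7/32$. Since $a_k$ is independent of $A_{k-1}$,
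\[
  \E\tr e^{-A_k/4}\le\Big(1-\frac{7p}{32}\Big)\E\tr e^{-A_{k-1}/4},
  \qquad\text{so}\qquad
  \E\tr e^{-A_m/4}\le(n-1)e^{-7mp/32}.
\]
If $A_m$ has an eigenvalue below $3mp/4$, then $\tr e^{-A_m/4}>e^{-6mp/32}$. By Markov's inequality and \eqref{eq:m0}, this has probability at most $ne^{-mp/32}\le ne^{-L}=\delta/2$. Otherwise, every $u\in H$ satisfies
\[
  \En_{\hat Q}(u)\ge\frac\wmin m\sum_k(u_{i_k}-u_{j_k})^2
  =\frac{2\wmin}m\,u^\top A_mu\ge K_0\|u\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:m} implies \eqref{eq:m0}. By Lemmas~\ref{lem:bal} and~\ref{lem:conn}, with probability at least $1-\delta$ the matrix $\hat Q$ satisfies \eqref{eq:hyp} with $K=K_0$ and $\tau=\tau_0$. For these values,
\[
  \theta=\frac{3\sqrt n\,\wmax\,\tau_0}{K_0}=8b\sqrt{\frac{\mumax L}{n\mumin^2m}}\le\varepsilon<1 .
\]
Proposition~\ref{prop:det} gives the error bound and irreducibility. The diagonal entries of $\hat Q$ sum to $n-1>0$, so one of them is positive and the chain is also aperiodic.
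\end{proof}

\section{Convergence of \texorpdfstring{$\lambda$}{Lambda}-Regularized RankCentrality}
\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The assumption $\theta_\lambda\le1$ implies \eqref{eq:m0}, so the conclusions of Lemmas~\ref{lem:bal} and~\ref{lem:conn} hold together with probability at least $1-\delta$. For $M=\hat QD_\lambda$ we have
\[
  \En_M\ge(1-\lambda)\En_{\hat Q},\qquad
  r(M)=(1-\lambda)\,r(\hat Q)+\lambda\big(\tfrac1n\one-w\big).
\]
Since $1/(nb)\le w_i\le b/n$, we also have $|1/n-w_i|\le\max(1/n,w_i)\le\sqrt{bw_i/n}$. Thus $M$ satisfies \eqref{eq:hyp} with
\[
  K=(1-\lambda)K_0,\qquad\tau=(1-\lambda)\tau_0+\lambda\sqrt{b/n}.
\]
These values give $\theta=\theta_\lambda$ in Proposition~\ref{prop:det}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
It suffices to show that $\theta_\lambda<\beta$. Put $z=n\mumin\le2/(n-1)\le2$. Then $\lambda<\gamma/2<z/9\le2/9$, and so
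\[
  \frac1{1-\lambda}<1+\sqrt2,\qquad
  (1-\lambda)(1+n\mumax)\ge(1-z/9)(1+z)\ge1 .
\]
The first inequality shows that the first term of $\theta_\lambda$ is less than $2\lambda/\gamma$. The second, together with $64b^2\le68b^3$, compares the two square roots.
\end{proof}

The following examples justify the remark in Section~\ref{sec:reg}. They are not used in the proofs.

\begin{ex}[A restriction on $\beta$ is needed]
Take $n=100$, uniform $w$ and $\mu$, and $\delta=\frac12(0.99)^m$. Item~1 is undefeated with probability $(0.99)^m$. Given this, it beats every other item at least once with probability tending to $1$ as $m\to\infty$. For large $m$, both things therefore happen with probability greater than $\delta$. When they do, $e_1$ is the only stationary distribution of $\hat Q$. Hence $\hat w_\lambda\to e_1$ as $\lambda\to0$, and the relative error tends to $\sqrt{99}>9$. Meanwhile the square root in $\beta$ is at most $\sqrt{3434L/m}$, which tends to $\sqrt{3434\log(100/99)}<6$. So for large $m$ and then small enough $\lambda$, the error exceeds $\beta$ with probability greater than $\delta$.
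\end{ex}

\begin{ex}[The rate is $m^{-1/2}$]
Take $n=2$ and $w=(\frac12,\frac12)$. Both rows of $\hat Q$ equal $(C_{21}/m,\,C_{12}/m)$, so the relative error of $\hat w_\lambda$ is $(1-\lambda)\,|2C_{21}/m-1|$. Here $C_{21}$ is binomial with parameters $m$ and $\frac12$. For $\lambda=c/\sqrt m$, the central limit theorem shows that $\sqrt m$ times this error converges in distribution to the absolute value of a standard normal variable.
\end{ex}

\end{document}
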